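# Second-Order Coherence of Scale-Free Networks Grown by Random Clique Attachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order coherence $H_{\rm SO}$ of the deterministic pseudofractal web grows sublinearly with the number $N$ of vertices. We determine the asymptotics of $H_{\rm SO}$ when the network grows at random. Each new vertex is joined to a $k$-clique, chosen uniformly ($k\ge2$), preferentially ($k\ge2$), or uniformly among unused cliques ($k\ge3$). Within this family, $H_{\rm SO}$ diverges exactly for the three planar models. For these, $H_{\rm SO}/N^\alpha$ converges in probability to a positive, nonconstant random variable, with a deterministic $\alpha\in(0,1)$. For all other models, $H_{\rm SO}$ converges in probability to a constant. The proof rests on a limit theorem for the matrix of effective conductances, which also gives the scaling limit of each low Laplacian eigenvalue.

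## I. Introduction

Agents running a consensus protocol under noise fluctuate around their average. Network coherence measures these fluctuations [2], and its growth with $N$ decides whether the protocol is usable in a large system.

Xu, Wu, Zhang, Zhang, Kan and Chen [1] observed sublinear growth of $H_{\rm SO}$ in real networks. They proved $H_{\rm SO}\asymp N^{\log_34-1}$ for the pseudofractal web and attributed this behavior to scale-free, small-world and loopy structure. Their calculation needs exact self-similarity, and they asked for an approach to more general networks.

We treat the randomly grown relatives of that web, defined in Section II-B. They include the random pseudofractal web [5], random $k$-trees, and random Apollonian networks [6] of every dimension. The contributions are as follows.

First, we prove that the effective conductances between the initial vertices follow a pure power law, with no slowly varying or oscillating factor (Theorem III.5).

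Then, we determine for every model whether its exponent lies above or below the value that is critical for $H_{\rm SO}$ (Theorem IV.2).

Finally, we prove limit theorems, in probability, for the low eigenvalues and the coherence (Theorem V.3). The three planar models have polynomially growing coherence with a random prefactor. All the others have bounded coherence.

## II. Preliminaries

### A. Laplacian Matrix and Network Coherence

Let a connected graph have Laplacian $\mathbf L$, eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and energy $\mathcal E(f)=f^\top\mathbf Lf$. For the systems $\dot x=-\mathbf Lx+w$ and $\ddot x=-\mathbf Lx-\mathbf L\dot x+w$ with standard white noise $w$, the mean steady-state variances about the average are [2]
$$H_{\rm FO}=\frac1{2N}\sum_{j\ge2}\lambda_j^{-1},\qquad H_{\rm SO}=\frac1{2N}\sum_{j\ge2}\lambda_j^{-2}.$$
We write $\operatorname{ser}(a,b)=ab/(a+b)$. Positive constants $c,K$ may change between lines.

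### B. Network Construction and Properties

Fix $k\ge2$ and $m\in\{k,k+1,k+2\}$ with $m\ge3$, and put $r=m-1$. Start from a $k$-clique. At each step, choose a $k$-clique with probability proportional to $1+(m-k-1)j$, where $j$ counts its previous selections. Join a new vertex to all its vertices.

These are the scale-free models with cycles in the simplicial "network geometry with flavor" [7], [8]. Their degree exponent is $2+1/(m-2)$. Three are planar:

- $(k,m)=(2,3)$, the random pseudofractal web;
- $(3,3)$, the random Apollonian network;
- $(2,4)$, the web with preferential choice of edges.

Every other model eventually contains $K_5$ or $K_{3,3}$.

We run the construction in continuous time. A *cell* is a word $\sigma$ over $\{1,\dots,m\}$ and carries $k$ ordered vertices, its *terminals*. The root cell is the initial clique. After an independent $\mathrm{Exp}(1)$ lifetime, a cell creates a vertex $w$ joined to its terminals and splits into $m$ children. In child $l\le k$, terminal $l$ is replaced by $w$. Children $l>k$ keep the same terminals.

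Let $G(t)$ be the graph at time $t$, with $k+n(t)$ vertices. The number $1+rn(t)$ of living cells is a Yule process with mean $e^{rt}$. Thus $e^{-rt}n(t)$ is bounded in every $L^j$ and converges almost surely to some $\Xi>0$ [16]. Let $G_\sigma$ be the subgraph on the terminals of $\sigma$ and the vertices created by $\sigma$ and its descendants, and let $\mathcal E_\sigma$ be its energy.

### C. Related Work

Patterson and Bamieh [3] related coherence to spectral dimension on deterministic fractals. Yi, Zhang and Patterson [4] observed numerically that $H_{\rm FO}$ converges on random Apollonian networks. The spectral dimensions of our models were estimated numerically in [8], [9], and those of their deterministic versions were computed in [9]. Recent papers [11], [12] study two-terminal resistance in random graphs whose edges are replaced generation by generation. Here the replacements are asynchronous and the conductance is a matrix.

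Several ideas are adapted from elsewhere. Counting eigenvalues along a branching process follows Hambly [10]. Using a superadditivity defect is in the spirit of Armstrong and Smart [13], and comparison with summable errors is in the spirit of Fife and McLeod [14]. The tightness argument is of Dekking–Host type [15].

## III. Conductances in Randomly Grown Networks

### A. Recursive Relations and Moment Bounds

A *form* is a positive definite operator $X$ on $\mathbf1^\perp\subset\mathbb R^k$, viewed as a quadratic form $X[f]$ that ignores constants. The *reduction* of a connected weighted graph to $k$ terminals gives the least energy of an extension of $f$. It equals $\sum_{i<j}g_{ij}(X)(f_i-f_j)^2$ with conductances $g_{ij}\ge0$. All random forms below are of this type. Reduction is monotone, homogeneous and superadditive in the energy, and minimizers obey the maximum principle.

Let $C_t$ be the reduction of $G(t)$ to the root terminals. It increases with $t$, and by symmetry $\mathbb EC_t=a(t)I$. A superscript $\circ$ means that the root's lifetime $\tau$ is set to zero.

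Place forms $X_1,\dots,X_m$ on the children of a cell and eliminate $w$. The result $\Phi(X_1,\dots,X_m)$ satisfies
$$g_{12}(\Phi)=\sum_{l\ge3}g_{12}(X_l)+\frac{x_1x_2}{S},\qquad x_i=\sum_{l\le k,\ l\ne i}g_{il}(X_l),\quad S=\sum_ix_i.\tag{1}$$
More generally, place independent copies of $X$ on the cells alive at time $u$, discard the edges of $G(u)$, and reduce. Call the result $F_u(X)$. When $X$ is built from the $C_t$, we use the copies supplied by the future of those cells. The maximum principle gives
$$\|F_u(X)-F_u(Y)\|\le K\sum_\sigma\|X_\sigma-Y_\sigma\|.\tag{2}$$

The energy of the terminal clique of a nonroot cell is at most $K$ times that of the star created by its parent. Hence $\sum_\sigma\mathcal E_\sigma\le K\mathcal E$ for any family of cells containing no ancestor of another member. Every edge also lies in a living cell. Therefore
$$C_{t+u}\le F_u(C_t)\le KC_{t+u},\qquad \|F_u(C_t)-C_{t+u}\|\le K(1+n(u)),\tag{3}$$
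and likewise with $\circ$. Put $\bar\theta=m-2-1/k$.

**Lemma III.1.** *For $t,u\ge0$, $y>0$, integers $j\ge1$ and $0<q<1/\bar\theta$,*
$$ce^{cu}\le \frac{a(t+u)}{a(t)}\le Ke^{\bar\theta u},\qquad \mathbb E\|C_t\|^j\le K_ja(t)^j,$$
$$\mathbb P\big(\lambda_{\min}(C_t)\le ya(t)\big)\le K_qy^q,\qquad \mathbb P\big(\lambda_{\min}(C_t^\circ)\le ya(t)\big)\le K_qy^{qr}.$$

*Proof.* By (3), we may work with $X_t=F_t(C_0)$. Here $X_t^\circ$ is $\Phi$ of independent copies of $X_t$, and
$$\tfrac d{dt}\mathbb E\varphi(X_t)=\mathbb E\varphi(X_t^\circ)-\mathbb E\varphi(X_t).$$
Let $\kappa_t=\min\{X_t[f]:f_1=1,f_2=0\}$ and $b=\mathbb E\kappa_t$. The largest and smallest such quantities over pairs of terminals are comparable to $\|X_t\|$ and $\lambda_{\min}(X_t)$. In particular $b\asymp a$.

Giving a new vertex the mean of its neighbors multiplies the clique energy of a splitting cell by $1+\bar\theta$. Thus
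$$\mathbb E[\kappa_{t+u}\mid\text{history up to }t]\le e^{\bar\theta u}\kappa_t.\tag{4}$$
Let $\kappa_1,\dots,\kappa_m$ belong to the children, and let $M_2$ be the second largest of their norms. Then
$$\sum_{l\ge3}\kappa_l+\operatorname{ser}(\kappa_1,\kappa_2)\le\kappa^\circ\le\max_{l\ge3}\kappa_l+KM_2.\tag{5}$$
The lower bound is the series–parallel law. For the upper bound, take the child $l$ of largest norm. Use its own minimizer if $l\ge3$, and a $0$–$1$ function constant on it otherwise.

*Growth.* By (5), $b'\ge(m-3)b$. For $m=3$, put $\ell=\mathbb E\ln\kappa_t$. Then (4) and (5) give
$$\bar\theta\ge\ell'\ge\mathbb E\ln\Big(1+\frac{\min(\kappa_1,\kappa_2)}{2\kappa_3}\Big)\ge\tfrac13\ln\tfrac32=:c_0.$$
Jensen's inequality in $\ln\kappa_3$ yields $\mathbb P(\kappa_t>ye^\ell)^2\le\bar\theta/\ln(1+y/2)$. For independent copies,
$$\mathbb E\min(\|X\|,\|X'\|)\le ye^\ell+\mathbb E\|X\|\,\mathbb P(\|X'\|>ye^\ell).$$
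Taking $y$ large, we get $b'\le K\mathbb EM_2\le c_0b/2+Ke^\ell$. Hence $e^\ell\le b\le Ke^\ell$. In all cases $b(t+u)\ge ce^{\theta_0u}b(t)$, where $\theta_0=\max(m-3,c_0)$.

*Moments.* For $j\ge2$, (5) gives $(\mathbb E\kappa_t^j)'\le(m-3)\mathbb E\kappa_t^j+Kb\,\mathbb E\kappa_t^{j-1}$. Since $j\theta_0>m-3$, induction gives $\mathbb E\kappa_t^j\le K_jb^j$.

*Lower tails.* The cells $\emptyset,3,33,\dots$ split at the points of a unit Poisson process. Each split contributes an independent series term in (5). By Paley–Zygmund, $\mathbb P(\kappa_t<b(t-u)/4)\le e^{-cu}$ for $u\le t$. Since also $\kappa_t\ge1$,
$$\pi_T(y):=\sup_{t\le T}\mathbb P\big(\lambda_{\min}(X_t)\le ya(t)\big)\to0\quad(y\to0)$$
uniformly in $T$.

Any two children together connect all root terminals. So $\lambda_{\min}(\Phi)\le y$ forces $r$ children to have $\lambda_{\min}\le Ky$. Given $\varepsilon$, choose $z_0<1$ with $m\pi_\infty(z_0)\le\varepsilon$. Conditioning on $\tau$ gives
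$$\pi_T(y)\le\mathbb E\big[\varepsilon\pi_T(z)+(z/z_0)^q\big],\qquad z=Kye^{\bar\theta\tau}.$$
The quantity $\sup_y\pi_T(y)/y^q$ is finite, and $\mathbb Ee^{q\bar\theta\tau}<\infty$. For small $\varepsilon$, it is therefore bounded independently of $T$. The statement for $C_t^\circ$ follows from the observation about $r$ children. ∎

### B. Comparison of Random Forms

Write $X\preceq Y$ if $\mathbb E(A+X)^{-1}\ge\mathbb E(A+Y)^{-1}$ for every deterministic form $A$. Equivalently, $\mathbb ER_A(X)\le\mathbb ER_A(Y)$, where
$$R_A(X)=(A+I)-(A+I)(A+X)^{-1}(A+I).$$
Fix $p_0\in(1,r/\bar\theta)$. Call $X$ *regular at scale $a$* if $\mathbb E\|X/a\|^{p_0}+\mathbb E\|aX^{-1}\|^{p_0}\le K$.

**Lemma III.2.**

1. *The order is preserved by scaling, by mixtures, and by $\Phi$ with independent arguments. For integrable forms it implies $\mathbb EX\le\mathbb EY$.*
2. *If $X,Y$ are regular at scale $a$ and $\mathbb E\|X-Y\|\le\varepsilon a$, then $X\preceq(1+K\varepsilon^c)Y$.*
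3. *If $X,Y$ are regular at scale $1$ and $\mathbb ER_A(Y)-\mathbb ER_A(X)\ge\delta I$ for all $A$, then $(1+\delta')X\preceq Y$. Here $\delta'>0$ depends only on $\delta>0$ and the regularity bound.*

*Proof.* We have $v^\top(A+\Phi)^{-1}v=\max_f\{2v\cdot f-A[f]-\sum_lX_l[f]\}$, where $f$ lives on the terminals and $w$. Maximizing first over the vertex outside child $l$ gives
$$v^\top(A+\Phi)^{-1}v=\text{const}+v'^\top(A'+X_l)^{-1}v',\tag{6}$$
where the constant, $v'$ and $A'>0$ do not depend on $X_l$. So the arguments can be replaced one at a time. Letting $A\to\infty$ compares the means. This proves part 1.

The identity $R_A(X)=(X-I)-(X-I)(A+X)^{-1}(X-I)$ gives
$$I-X^{-1}\le R_A(X)\le X-I.$$
In particular, a form regular at scale $1$ satisfies $cI\preceq X\preceq KI$, which settles part 2 unless $\varepsilon$ is small.

The derivative of $R_A$ in direction $Z$ is $T^\top ZT$, with $T=(A+X)^{-1}(A+I)$. If $M^{-1}I\le X\le MI$, then $\|T\|\le2M^2$ and $\|T^{-1}\|\le2M$, uniformly in $A$. Taking $a=1$, we obtain
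$$\|\mathbb ER_A(X)-\mathbb ER_A(Y)\|\le\inf_{M\ge1}(4M^4\varepsilon+KM^{1-p_0})\le K\varepsilon^c.$$
We also obtain $\mathbb ER_A((1+\delta)Y)-\mathbb ER_A(Y)\ge c\delta I$ for $\delta\le1$. Parts 2 and 3 follow. ∎

By part 2 and Hölder's inequality, conditioning a regular form on an event of probability $1-\varepsilon\ge1/2$ changes it by a factor at most $1+K\varepsilon^c$, in either direction of the order.

For $s,h\ge0$, define on the same tree
$$P_t=\frac{C_t}{a(s)},\qquad Q_t=\frac{C_{t+h}}{a(s+h)},\qquad M_t=\frac{P_t+Q_t}2.$$
All constants below are uniform in $s$ and $h$. Let $U\in\{P,Q,M\}$ and $V\in\{P,Q\}$, and let $\Gamma(t)$ be the least $\gamma$ with $U_t^\circ\preceq\gamma V_t^\circ$. Superadditivity and (3) give $U^\circ_{t+u}\le F_u^\circ(U_t)$. For bounded $u$, both sides are regular at the scale of $\mathbb EU_t$, by Lemma III.1 and (2).

**Lemma III.3.** *For bounded $u$, sufficiently large $\ell$, and $t\ge\ell$,*
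$$F_u^\circ(U_t)\preceq(1+Ke^{-c\ell})\Big(\sup_{[t-\ell,t]}\Gamma\Big)V^\circ_{t+u},\tag{7}$$
$$\sup_{[t-\ell,\infty)}\Gamma\le(1+Ke^{-c\ell})\sup_{[t-\ell,t]}\Gamma.\tag{8}$$
*Moreover, $a(t+h)\asymp a(t)a(h)$ for all $t,h\ge0$.*

*Proof.* With probability at least $1-Ke^{-\ell}$, every cell alive at time $u$ has residual lifetime $\tau_\sigma\le\ell$. Given the tree up to $u$ and these lifetimes, the inputs are independent and distributed as $U^\circ_{t-\tau_\sigma}$. Lemma III.2(1) compares $F_u^\circ(U_t)$ with $F_u^\circ(V_t)$ on this event. Removing the conditioning costs a factor $1+Ke^{-c\ell}$. So does replacing $F_u^\circ(V_t)$ by $V^\circ_{t+u}$, by (3) and $a(t)\ge ce^{c\ell}$. This is (7).

Apply (7) with $u\le1$ and $(t+j,\ell+j)$ in place of $(t,\ell)$, for $j=0,1,\dots$. Multiplying the factors gives (8).

Finally, take $s=0$. Regularity bounds $\Gamma$ on a fixed interval $[0,\ell]$ for both $(P,Q)$ and $(Q,P)$. Now use (8) and compare means. ∎

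In particular, $P_t$ and $Q_t$ always have comparable means.

### C. Convergence of the Conductances

Put $\Delta_h(t)=\mathbb E\|C_t/a(t)-C_{t+h}/a(t+h)\|$. For bounded $u$, (2) and (3) give
$$\mathbb E\|P^\circ_{s+u}-Q^\circ_{s+u}\|+\Delta_h(s+u)\le K\big(\Delta_h(s)+1/a(s)\big).\tag{9}$$

**Lemma III.4.** *For each $\delta>0$ there are $L,\eta,t_0>0$ such that $t\ge t_0$ and $\Delta_h(t+1)\ge\delta$ imply $(1+\eta)M^\circ_{t+L}\preceq F_L^\circ(M_t)$.*

*Proof.* By (9), $\Delta_h(t')\ge c\delta$ for $t'\in[t,t+1]$.

*One split has a defect.* Using $m$ independent copies of the pair $(P_{t'},Q_{t'})$, put
$$Z=\Phi(M_{t'}),\qquad Z'=\tfrac12\big(\Phi(P_{t'})+\Phi(Q_{t'})\big).$$
Let $x,y$ be the vectors in (1) for $P,Q$, with sums $S_x,S_y$. Eliminating $w$ gives
$$2(Z-Z')=\frac{S_xS_y}{S_x+S_y}\,dd^\top,\qquad d=\frac x{S_x}-\frac y{S_y}.$$
Since $|x_1y_2-x_2y_1|\le2S_xS_y|d|$, Cauchy–Schwarz yields
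$$\big(\mathbb E|x_1y_2-x_2y_1|\big)^2\le8\,\mathbb E\operatorname{tr}(Z-Z')\;\mathbb E[S_xS_y(S_x+S_y)].$$
Child 1 contributes to $x_2,y_2$ but not to $x_1,y_1$. Hence
$$\mathbb E[x_1y_2-x_2y_1\mid\text{child }1]=(\mathbb Ex_1)\,g_{12}(Q_{t'})-(\mathbb Ey_1)\,g_{12}(P_{t'}).$$
There is no additive constant because both sides have mean zero. By symmetry and the third-moment bound, it follows that
$$\mathbb E(Z-Z')\ge c\delta^2\,\mathbb EM_{t'}.\tag{10}$$

*The defect reaches the root.* Rescale so that $\mathbb EM_{t+L}=I$. Suppose that child 1 of the root has lifetime $\tau_1\in[L-1,L]$, and put $t'=t+L-\tau_1$. Let $M^{(l)}$ be the copy of $M_{t+L}$ in child $l\ge2$. Then
$$M^\circ_{t+L}\le\Phi(Z',M^{(2)},\dots)\le\Phi(Z,M^{(2)},\dots)\le F_L^\circ(M_t).$$
By Lemma III.1 and Paley–Zygmund, with probability at least $c$ we have $cI\le M^{(l)}\le KI$ for all $l\ge2$ and $g_{12}(M^{(2)})\ge c$. These constants do not depend on $L$. Condition on such values.

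For a unit vector $e$, apply (6) with $l=1$ and $v=(A+I)e$. Here $A'\ge cI$. Let $f$ be the maximizer when the first argument is zero. Modulo constants, its restriction to child 1 is $\xi=A'^{-1}v'$.

Its restriction to the root is $(A+\Phi(0,M^{(2)},\dots))^{-1}(A+I)e$, which has norm at least $c$. Also $f$ is harmonic at $w$, with $x_1\ge c$ and all $x_i\le K$, so $|f_1-f_w|\le K|\xi|$. Therefore $|\xi|\ge c$.

Changing the first argument from $0$ to $Z$ increases $R_A(\Phi)[e]$ by an amount between $Z[\xi]-K\|Z\|^2|\xi|^2$ and $Z[\xi]$. The same holds for $Z'$. Write $\mathbb EM_{t'}=\varepsilon I$, so that $ce^{-\bar\theta L}\le\varepsilon\le Ke^{-cL}$. By (10), the expected gain from replacing $Z'$ by $Z$ is at least $(c\delta^2\varepsilon-K\varepsilon^2)|\xi|^2$.

For large fixed $L$, this is bounded below by a positive constant, uniformly in $A$ and $e$. Outside our event, monotonicity gives a nonnegative gain. Lemma III.2(3) finishes the proof. ∎

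**Theorem III.5.** *There are $\theta\in(0,\bar\theta]$ and an almost surely positive definite form $W$ such that $e^{-\theta t}C_t\to W$ in $L^1$. The limits $W_l$ in the children are independent copies of $W$, independent of $\tau$, and*
$$W=e^{-\theta\tau}\Phi(W_1,\dots,W_m).\tag{11}$$

*Proof.* First take $s=0$ and $(U,V)=(M,P)$, so that $1/2\le\Gamma\le K$. Suppose $\Delta_h\ge\delta$ throughout a long interval. For a large fixed $\ell$, Lemma III.4 and (7) give
$$\Gamma(t+L)\le(1-\eta')\sup_{[t-\ell,t]}\Gamma$$
inside it, with $\eta'>0$. This bounds the length of the interval. So for all $\delta,s_0$ there is $s_1$ such that every $h$ admits an $s\in[s_0,s_1]$ with $\Delta_h(s)<\delta$.

Given $\varepsilon$, choose $\ell$ large, then $\delta$ small and $s_0$ large. Define $P,Q,M$ with the resulting $s$. By (9) and Lemma III.2(2), $\Gamma\le1+\varepsilon/3$ on $[s,s+\ell]$ for every pair $(U,V)$. By (8),
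$$\Gamma(t)\le1+\varepsilon\qquad(t\ge s_1).\tag{12}$$

Write $\mathbb EC_t^\circ=a^\circ(t)I$. Comparing means in (12) shows that $\ln a^\circ(t+h)-\ln a^\circ(t)$ converges as $t\to\infty$, uniformly in $h\ge0$. The limit is additive and monotone in $h$, so it equals $\theta h$. Uniformity makes $\ln a^\circ(t)-\theta t$ Cauchy. Lemma III.1 gives $0<\theta\le\bar\theta$. Conditioning on $\tau$ shows that $e^{-\theta t}a(t)$ also has a positive finite limit.

Now fix $\delta_1>0$, take $L,\eta$ from Lemma III.4, and choose $\varepsilon$ with $(1+\varepsilon)^3<1+\eta$. If $\Delta_h(t+1)\ge\delta_1$ for a sufficiently large $t$, then (7) and (12) give
$$(1+\eta)M^\circ_{t+L}\preceq(1+\varepsilon)^2P^\circ_{t+L}.$$
But (12) also gives $(1+\varepsilon)\mathbb EM^\circ_{t+L}\ge\mathbb EP^\circ_{t+L}$, a contradiction. Thus $\sup_h\Delta_h(t)\to0$, and $C_t/a(t)$ is Cauchy in $L^1$. Positive definiteness follows from Lemma III.1, and (11) from (3). ∎

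## IV. Location of the Exponent

Put $\omega=r-\theta$ and $d_s=2r/\omega$. The critical value for $H_{\rm SO}$ will be $d_s=4$. The random $3$-tree needs a separate argument, whose notation is local to the next proof.

**Lemma IV.1.** *For $(k,m)=(3,4)$, we have $\theta>3/2$.*

*Proof.* Write $\Phi=X_4+\Psi(X_1,X_2,X_3)$, and write $\Psi(X)$ when the arguments are independent copies of $X$. Put $\mathcal S(Z)=\sum_ie^{-3t_i/2}Z_i$, with a unit Poisson process $(t_i)$ and independent copies $Z_i$ of $Z$.

Suppose $\theta\le3/2$. Iterating (11) gives $W\ge\mathcal S(\Psi(W))$. Set
$$Z_0=\min\{\lambda_{\min}\Psi(W),\delta\}I,\qquad Z_{n+1}=\Psi(\mathcal S(Z_n)).$$
By induction, $Z_n\le\Psi(W)$ in a coupling. We obtain a contradiction by showing that $\mathbb EZ_n$ grows geometrically.

Scale the three exchangeable conductances $z_1,z_2,z_3$ of $Z_n$ to have mean $3/2$. Put $s=z_1+z_2$ and $d=z_1-z_2$. Our induction hypothesis is
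$$\mathbb Ez_1^2\le6,\qquad\mathbb Ez_1z_2\le3,\qquad\mathbb Ed^2\le7,\qquad\mathbb E(d^2/s)\le2.\tag{13}$$
It holds for $Z_0$ when $\delta$ is small, and it implies $\mathbb Es^2\le18$.

The jumps of $\mathcal S(Z_n)$ have intensity $\nu(F)=\frac23\int_0^1\mathbb EF(az)\,da/a$. Its conductances therefore have mean $1$, variance $\mathbb Ez_1^2/3\le2$ and covariance $\mathbb Ez_1z_2/3\le1$.

By (1), two conductances of $Z_{n+1}$ are $g+Y$ and $g'+Y'$. Here $g=g_{12}(X_3)$ and $g'=g_{13}(X_2)$ are independent, $Y=x_1x_2/S$, and $Y'=x_1x_3/S$. Put $y=\mathbb EY$.

The vector $x$ is a Poisson sum with intensity $3\nu$, each jump being a uniform permutation of $(z_1,z_2,0)$. Denote the values of $s,d$ for the jumps by $s_j,d_j$. Then
$$\mathbb ES=6,\qquad \operatorname{Var}S=\mathbb E\sum s_j^2\le18,\qquad\mathbb E\sum d_j^2\le7.$$

*Step 1: averaging over permutations.* Put $p_j=s_j/S$ and $\rho_j=(1+3d_j^2/s_j^2)/4\in[1/4,1]$. Let $\zeta=S^{-1}\sum_le^{2\pi il/3}x_l$. The averages of $|\zeta|^2$, $2\operatorname{Re}\zeta^3$ and $|\zeta|^4$ over the independent permutations are
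$$\xi_2=\sum\rho_jp_j^2,\qquad\xi_3=\sum(3\rho_j-1)p_j^3,\qquad \xi_4=2\xi_2^2-\sum\rho_j^2p_j^4\le\sum\rho_j^2(2p_j^3-p_j^4).$$
The elementary symmetric functions of $x/S$ are $e_2=(1-|\zeta|^2)/3$ and $e_3=(1-3|\zeta|^2+2\operatorname{Re}\zeta^3)/27$. Hence
$$9y=\mathbb E[S(1-\xi_2)],\quad81\,\mathbb EYY'=\mathbb E[S^2(1-3\xi_2+\xi_3)],\quad81\,\mathbb EY^2=\mathbb E[S^2(1-2\xi_3+3\xi_4)].$$
After the bound on $\xi_4$ is inserted, each summand is convex in $\rho_j$. Checking $\rho_j=1/4$ and $\rho_j=1$ gives
$$\xi_3-3\xi_2\le-\tfrac34\sum p_j^2,\qquad3\xi_4-2\xi_3\le\tfrac{11}{16}\sum p_j^2,\qquad \xi_2-\xi_3+\xi_4\le\sum\frac{9s_j^2+7d_j^2}{16S^2}.$$
Consequently
$$\mathbb EYY'\le\tfrac12,\qquad\mathbb EY^2\le\tfrac{59}{72},\qquad\mathbb E(Y-Y')^2\le\tfrac6{81}\cdot\tfrac{211}{16}<1.\tag{14}$$

*Step 2: the mean increases.* Jensen's inequality with weight $s$ gives $\mathbb E(1-e^{-\lambda s})\ge(1-e^{-6\lambda})/2$. Thus
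$$\mathbb Ee^{-\lambda S}\le\exp\Big(-\int_0^1(1-e^{-6\lambda a})\frac{da}a\Big)=\mathbb Ee^{-6\lambda\mathcal D}.$$
Here $\mathcal D$ has the Dickman law, whose density is at most $e^{-\gamma}$, with $\gamma$ Euler's constant [18]. So $\mathbb E(t+S)^{-1}$ can only increase if we replace $S$ by $6\mathcal D$, and then by a uniform variable on $[0,6e^\gamma]$. For deterministic $t>0$, this gives
$$\int_0^1\mathbb E\frac{at}{at+S}\,da\le\varphi(t/6),\qquad \varphi(e^\gamma v):=\frac12\Big[1+v\ln\Big(1+\frac1v\Big)-\frac{\ln(1+v)}v\Big].$$
The function $\varphi$ is an average of functions $t/(t+\text{const})$, so it is increasing and concave. Direct evaluation gives $\varphi(1)<0.391$ and $\varphi(7/12)<0.297$.

The Mecke formula [17] evaluates an expected sum over Poisson points by adding one independent point and integrating against the intensity. With weighted Jensen and (13), it gives
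$$\beta_1:=\tfrac16\mathbb E\sum s_j^2/S\le\tfrac13\mathbb E[s\,\varphi(s/6)]\le\varphi(1)<0.391,$$
$$\beta_2:=\tfrac16\mathbb E\sum d_j^2/S\le\tfrac13\mathbb E[(d^2/s)\,\varphi(s/6)]\le\tfrac23\varphi(7/12)<0.198.$$
Therefore $y=\frac23-\frac{\beta_1}6-\frac{\beta_2}2>0.502$. The mean is multiplied by $2(1+y)/3>1.001$.

*Step 3: the second moments.* Let $\bar Y=Se_2/3$, so that $\mathbb E\bar Y=y$ and $\mathbb E\bar YS=\mathbb Ex_1x_2\le5$. A jump of $X_3$ adds $z_3$ to $g$ and $(z_1,z_2,0)$ to $x$. The Mecke formula and symmetry give
$$\mathbb EgY=\nu\Big(z_3\,\mathbb E\frac{\bar YS+Ss/3+z_1z_2}{S+s}\Big),\qquad \mathbb EgY'=\nu\Big(z_3\,\mathbb E\frac{\bar YS+Ss/6}{S+s}\Big).$$
Since $z_1z_2\le s^2/4$, the two fractions are at most $\bar Y+s/3-sB$ and $\bar Y+s/6-sB$, where $B=(\bar Y+s/12)/(S+s)$. Their difference is at most $s/4$. For fixed $s$, Cauchy–Schwarz and $y\ge1/2$ give
$$\mathbb EB\ge\frac{(y+s/12)^2}{5+ys+s/2+s^2/12}\ge\frac1{20}.$$
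As $\nu(z_3)=1$ and $\nu(z_3s)\le2$, we obtain
$$\mathbb EgY\le y+\tfrac{17}{30},\qquad\mathbb EgY'\le y+\tfrac7{30},\qquad\mathbb Eg(Y-Y')\le\tfrac12.$$
With (14), these give
$$\mathbb E(g+Y)^2\le5+2y,\qquad\mathbb E(g+Y)(g'+Y')\le2+2y,\qquad\mathbb E(g+Y-g'-Y')^2\le7.$$
Multiplying by $9/(4(1+y)^2)$ recovers the first three bounds in (13).

*Step 4: the last bound.* Since $d^2/s=s-4\operatorname{ser}(z_1,z_2)$ and $\operatorname{ser}$ is superadditive, it suffices to show
$$\mathbb E\operatorname{ser}(g,g')+\mathbb E\operatorname{ser}(Y,Y')\ge(1+y)/6.\tag{15}$$
Let $\psi(\lambda)=\nu(1-e^{-\lambda z_1})$ be the Laplace exponent of $g$. The ratio $-\psi''/\psi'$ is nonincreasing and starts at $\operatorname{Var}g\le2$. So $\psi'\ge1-2\psi$, and
$$\mathbb E\operatorname{ser}(g,g')=\int_0^\infty\psi'^2e^{-2\psi}d\lambda\ge\int_0^{1/2}(1-2t)e^{-2t}dt=\frac1{2e}.$$
The average of $\operatorname{ser}(Y,Y')=x_1x_2x_3/(S(x_2+x_3))$ over the coordinates is at least $3Se_3/2$. Put $b=\sum d_j^2/S^2$. Since $\sum p_jd_j^2/S^2\ge b^2$,
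$$3\xi_2-\xi_3\le\sum p_j^2+\tfrac94\sum(1-p_j)d_j^2/S^2\le\sum p_j^2+\tfrac94(b-b^2).$$
Jensen's inequality with weight $S/6$ gives $\mathbb E\operatorname{ser}(Y,Y')\ge\frac13\big(1-\beta_1-\frac94(\beta_2-\beta_2^2)\big)$. The left side of (15) therefore exceeds the right by at least
$$\frac1{2e}+\frac1{18}-\frac{11}{36}\beta_1-\frac23\beta_2+\frac34\beta_2^2>0.01.$$
This closes the induction. ∎

**Theorem IV.2.** *We have $m-3<\theta<m-2-1/k$ and $d_s>2$. Moreover, $d_s<4$ for the three planar models and $d_s>4$ for all the others. If $m=3$, then $\theta\ge3/8$.*

*Proof.* Taking means in (1) and (11) gives
$$\theta=m-2-\chi,\qquad \chi=\frac{\mathbb E[\sum_ix_i^2/S]}{\mathbb ES},\qquad d_s=\frac{2(m-1)}{1+\chi}.$$
Since $x_1x_2>0$ with positive probability, $\chi<1$. Equality in $\chi\ge1/k$ would force $x_1=x_2$. Conditioning on child 2 would then make $g_{12}(W)$ constant, contrary to (11). Also $\theta>0$ gives $d_s>2$.

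These bounds give $d_s<4$ for $m=3$ and for $(2,4)$. They give $d_s>4$ for $m\ge5$. Lemma IV.1 covers $(3,4)$.

Ignoring the last terminal of every cell exhibits the $(k,k+1)$ model as a subgraph of the $(k+1,k+1)$ model. The latter therefore has at least as large a $\theta$. This covers $(4,4)$ and reduces the last claim to $(2,3)$.

For $(2,3)$, normalize $g=g_{12}(W)$ to mean $1$, and let $Y=\operatorname{ser}(g,g')$ with an independent copy $g'$. By (11) and Cauchy–Schwarz, $\theta=\mathbb EY\ge1/(2\mathbb Eg^2)$. Second moments in (11) give $2\theta\,\mathbb Eg^2=2\theta+\mathbb EY^2\le2\theta+1/4$. Hence $\theta\ge3/8$. ∎

## V. Network Coherence

### A. Bounds on the Small Eigenvalues

Let $\mu_1(t)\le\mu_2(t)\le\cdots$ be the Laplacian eigenvalues of $G(t)$ with the root terminals held at zero. By interlacing, $\lambda_j\le\mu_j\le\lambda_{j+k}$. Put $T(t)=\sup_{s\le t}1/\mu_1(s)$, with value $0$ before the first split.

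**Lemma V.1.** *For some $p>d_s/2$, we have $\mathbb ET(t)^p\le Ke^{p\omega t}$.*

*Proof.* Put $J=m(k-1)$. Since $m-2\le k$, we have $(1+1/k)J>r\bar\theta$. Choose $b<1+1/k\le\omega$ and $q<1/\bar\theta$ with $bqJ>r$.

For a cell born at time $u_\sigma$, put $\beta_\sigma=\delta e^{-bu_\sigma}e^{\theta(t-u_\sigma)}$, where $\delta$ is small. Call the cell *bad* if $u_\sigma\le t$ and the reduction of $G_\sigma$ at time $t$ has $\lambda_{\min}<\beta_\sigma$. Given $u_\sigma$, this has probability at most $K(\delta e^{-bu_\sigma})^q$. Other cells are *good*.

Consider a descending chain $\sigma_0,\dots,\sigma_D$. Color the terminals of $\sigma_0$ white, and color each of the $D$ vertices created along the chain black or white. A cell with terminals of both colors is *mixed*. Call the colored chain a *barrier* if $\sigma_D$ is all black, the intermediate cells are mixed, and every mixed sibling of $\sigma_1,\dots,\sigma_D$ is bad.

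For each $0\le j<k$, some step of a barrier raises the number of black terminals from $j$ to $j+1$. That step has $k-1$ mixed siblings, and $m-k$ more if $j\ge1$. These $k$ steps supply $J$ mixed siblings. Every other step supplies at least one, because a mixed cell has at least two mixed children.

The siblings are independent given the lifetimes along the chain. A birth time in generation $i$ is a sum of $i$ exponentials. So the probability that some barrier exists is at most
$$\sum_{i\ge0}\Big(\frac m{1+bqJ}\Big)^i\sum_{D\ge k}(2m)^D(K\delta^q)^{J+D-k}\le K\delta^{qJ}.$$

Suppose there is none. Let $f$ on $G(t')$ vanish at the root terminals, where $t'\in[t,t+1]$. Take a vertex $v$ and the cell that created it. Some terminal of that cell is linked to a root terminal through good children of the cell's strict ancestors. Otherwise, coloring the linked vertices white would produce a barrier.

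Across a good cell, $f$ changes by at most $(K\mathcal E_\sigma(f)/\beta_\sigma)^{1/2}$. At most $m$ cells per generation are used. Cauchy–Schwarz with weights $|\sigma|^{-2}$, followed by summation over $v$, gives
$$\sum_vf(v)^2\le2\mathcal E(f)+K\sum_{\sigma\ne\emptyset}|\sigma|^2n^+_\sigma\,\frac{\mathcal E_\sigma(f)}{\beta_\sigma}.$$
Here $n^+_\sigma$ counts the vertices created by time $t+1$ by $\sigma$, its siblings and their descendants. Each generation has total energy at most $K\mathcal E(f)$. Hence
$$\frac1{\mu_1(t')}\le2+K\delta^{-1}e^{\omega t}Y,\qquad Y=\sup_\sigma|\sigma|^4e^{-(\omega-b)u_\sigma}\,n^+_\sigma e^{-r(t-u_\sigma)}.$$
For large $j$,
$$\mathbb EY^j\le K\sum_im^ii^{4j}\big(1+j(\omega-b)\big)^{-i}<\infty,$$
uniformly in $t$. Since $Y$ does not depend on $\delta$, Hölder's inequality gives the required moment bound on $[t,t+1]$ for every $p<qJ$. Finally $qJ>r/\omega$, and the bounds sum geometrically over unit intervals. ∎

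Let $D_t(\lambda)=\#\{j:\mu_j(t)\le\lambda\}$. Holding the vertex created by a cell at zero decouples its children. So the count for a cell exceeds the sum of its children's counts by $0$ or $1$, and the excess is $0$ if the cell has $\mu_1>\lambda$.

Let $\eta(v,\lambda)$ be the mean excess at time $v$ after the split. Lemma V.1 gives $\eta(v,\lambda)\le\min\{1,K(\lambda e^{\omega v})^p\}$. The same bound holds for the probability of a positive excess at any earlier time. Splits occur at mean rate $e^{ru}$, so
$$\mathbb ED_t(\lambda)=\int_0^te^{r(t-v)}\eta(v,\lambda)\,dv,\qquad\mathbb E\sup_{s\le t}D_s(\lambda)\le Ke^{rt}\lambda^{d_s/2}.\tag{16}$$

### B. Limits and Scalings for Network Coherence

Let $t_N$ be the arrival time of the $N$th vertex. Then $t_N-r^{-1}\ln N$ converges almost surely. Since $C_t$ is monotone, its convergence in probability is uniform on time windows of bounded length. It therefore also holds along $t_N$.

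**Lemma V.2.** *Each $e^{\omega t}\lambda_j$ with $j\ge2$, and each $e^{\omega t}\mu_j$, converges in probability to a limit in $(0,\infty)$. This holds as $t\to\infty$ and along $t_N$, and also with $\circ$.*

*Proof.* The numbers $\lambda_j^{-1/2}$ are the singular values of the identity map from the energy norm to $\ell^2$, modulo constants. The same holds for $\mu_j^{-1/2}$ with zero boundary values.

Fix $u$. Decompose functions orthogonally in energy into those harmonic off $G(u)$ and those vanishing on $G(u)$. On the second space, the squared norm of the map is at most $\max_\sigma T_\sigma$, taken over cells alive at $u$. By Lemma V.1,
$$\mathbb E\max_\sigma(e^{-\omega t}T_\sigma)^p\le Ke^{(r-p\omega)u},$$
which tends to $0$ as $u\to\infty$. Monotonicity of $T_\sigma$ covers the times $t_N$. So it suffices to prove convergence on the first space, whose dimension does not change with $t$.

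There the energy, multiplied by $e^{-\theta t}$, has a nondegenerate limit by Theorem III.5. It remains to treat the sums of $f$ and $f^2$, multiplied by $e^{-rt}$, for the harmonic extension $f$ of fixed data on $G(u)$.

For $u'>u$, the values of $f$ on $G(u')$ converge. So do the rescaled sizes of the cells alive at $u'$. The sums therefore converge if we replace $f$ in each such cell by one of its terminal values. By the maximum principle, the rescaled squared $\ell^2$ error is asymptotically at most
$$\sum_\sigma e^{-ru'}\Xi_\sigma\operatorname{osc}_\sigma(f)^2,$$
where $(\Xi_\sigma,W_\sigma)$ are independent copies of $(\Xi,W)$.

The limiting energy $\sum_\sigma e^{-\theta u'}W_\sigma[f]$ does not depend on $u'$. Cells with $\Xi_\sigma\le M\lambda_{\min}(W_\sigma)$ contribute at most $KMe^{-\omega u'}$ times this energy. The other cells have expected total mass $\mathbb E[\Xi;\Xi>M\lambda_{\min}(W)]$, and $f$ is bounded. Letting $u'\to\infty$ and then $M\to\infty$ removes the error. Thus the rescaled singular values have finite limits.

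To see that these limits are positive, take the harmonic function equal to $1$ at the first new vertex and $0$ at the root terminals. By symmetry, its average over the vertices created in child 1 is at least $1/k$ with probability at least $1/k-o(1)$. Its energy is $O_{\mathbb P}(e^{\theta t})$. Hence, for large $t$,
$$\mathbb P(\mu_1(t)\le Ke^{-\omega t})\ge c.\tag{17}$$
Apply (17) independently in the cells alive at a large time $u$. This shows that each $e^{\omega t}\mu_j$, and hence each $e^{\omega t}\lambda_j$, is tight. ∎

**Theorem V.3.** *For every model of Section II-B, the following hold as $N\to\infty$, with convergence in probability.*

1. *For each $j\ge2$, $N^{2/d_s}\lambda_j\to\Lambda_j\in(0,\infty)$.*
2. *The empirical eigenvalue distribution converges to a deterministic distribution function $\mathcal N$. As $\lambda\downarrow0$, $\mathcal N(\lambda)\sim c_*\lambda^{d_s/2}$ with $0<c_*<\infty$.*
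3. *$H_{\rm FO}\to\frac12\int\lambda^{-1}d\mathcal N<\infty$.*
4. *For the nonplanar models, $H_{\rm SO}\to\frac12\int\lambda^{-2}d\mathcal N<\infty$.*
5. *For the three planar models, with $\alpha=4/d_s-1\in(0,1)$,*
$$\frac{H_{\rm SO}}{N^\alpha}\to\frac12\sum_{j\ge2}\Lambda_j^{-2}.$$
*This limit is almost surely positive and finite, and its law has unbounded support.*

*Proof.* Part 1 follows from Lemma V.2 and $N\sim\Xi e^{rt_N}$.

For part 2, fix $v$. The count $D_t(\lambda)$ differs by at most $n(t-v)$ from a sum of $1+rn(t-v)$ independent copies of $D_v(\lambda)$. Apply the law of large numbers and then let $v\to\infty$. By (16),
$$\frac{D_t(\lambda)}{n(t)}\to\mathcal N(\lambda):=r\int_0^\infty e^{-rv}\eta(v,\lambda)\,dv.$$
Each new vertex changes the count by at most $k+1$. So the convergence is uniform on bounded time windows and holds along $t_N$. Interlacing transfers it to the $\lambda_j$.

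Substituting $v=x-\omega^{-1}\ln\lambda$ gives $\lambda^{-d_s/2}\mathcal N(\lambda)=r\int e^{-rx}\eta(v,\lambda)\,dx$. By Lemma V.2 and the tightness of the counts in (16), the integrand converges as $\lambda\downarrow0$ for all but countably many $x$. It is dominated by $e^{-rx}\min(1,Ke^{p\omega x})$, which is integrable. Thus $c_*$ exists and is finite. It is positive by (17), since $\mathcal N(\lambda)\ge re^{-rt}\mathbb ED_t(\lambda)$.

For parts 3 and 4, let $i\in\{1,2\}$ satisfy $i<d_s/2$. By (16), the terms with $\mu_j\le\varepsilon$ contribute $O_{\mathbb P}(N\varepsilon^{d_s/2-i})$ to $\sum\mu_j^{-i}$. The eigenvalues $\lambda_2,\dots,\lambda_k$ contribute $O_{\mathbb P}(N^{2i/d_s})=o_{\mathbb P}(N)$ to $\sum\lambda_j^{-i}$. Interlacing, part 2 and Theorem IV.2 now give the claims.

For part 5, we have $d_s<4$. By (16), the number of $\mu_j\le MN^{-2/d_s}$ is tight. The remaining ones contribute $O_{\mathbb P}(N^{4/d_s}M^{d_s/2-2})$ to $\sum\mu_j^{-2}$. So part 1 may be summed term by term, and the sum is finite.

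Finally, the cells $\sigma=12\cdots k$ and $\sigma'=2\sigma$ have disjoint subgraphs. Condition every cell branching off their ancestral lines to live longer than $L$. This event has positive probability, and conditioning on it amounts to adding $L$ to those lifetimes. Doing so multiplies their limiting forms by $e^{-\theta L}$ and does not increase $\Xi$.

Take the function equal to $1$ on $G_\sigma$, equal to $0$ on $G_{\sigma'}$, and harmonic elsewhere. It gives $\Lambda_2\le e^{-\theta L}Y$, where $Y$ is a finite random variable not depending on $L$. Hence $\Lambda_2^{-2}$ has unbounded support. ∎

## VI. Result Analysis

Theorems IV.2 and V.3 give the following classification.

| Model | $(k,m)$ | Degree exponent | $H_{\rm SO}$ |
|---|---|---|---|
| Random pseudofractal web | $(2,3)$ | $3$ | order $N^\alpha$, $\frac12<\alpha\le\frac58$ |
| Random Apollonian network | $(3,3)$ | $3$ | order $N^\alpha$, $\frac13<\alpha\le\frac58$ |
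| Preferential web | $(2,4)$ | $5/2$ | order $N^\alpha$, $0<\alpha<\frac13$ |
| Random $3$-tree; tetrahedral Apollonian network | $(3,4)$; $(4,4)$ | $5/2$ | constant limit |
| All other models | $m\ge5$ | $2+\frac1{m-2}$ | constant limit |

Random growth changes the exponent. The deterministic web has $\alpha=\log_34-1\approx0.262$ [1], while the random web has $\alpha>1/2$. The random prefactor also persists, so one large planar sample does not determine the coherence of another up to a factor $1+o(1)$.

The structural properties discussed in [1] do not by themselves determine the scaling. The models $(2,4)$ and $(3,4)$ are both scale-free, small-world and loopy, and they share the degree exponent $5/2$. Yet $H_{\rm SO}$ diverges for the first and converges for the second.

## VII. Conclusion

For the clique-attachment models of Section II-B, second-order coherence grows as a random multiple of $N^\alpha$ in the three planar cases and converges to a constant in all others. The exponent is determined by the conductance limit (11). We have bounded it but have not found a closed form. Almost sure convergence is not proved here, and the planarity criterion is a statement about this family only.

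## References

[1] W. Xu, B. Wu, Z. Zhang, Z. Zhang, H. Kan, G. Chen, "Coherence scaling of noisy second-order scale-free consensus networks," arXiv:2101.08403.

[2] B. Bamieh, M. Jovanović, P. Mitra, S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control* 57, 2012.

[3] S. Patterson, B. Bamieh, "Consensus and coherence in fractal networks," arXiv:1310.2592.

[4] Y. Yi, Z. Zhang, S. Patterson, "Scale-free loopy structure is resistant to noise in consensus dynamics in complex networks," arXiv:1801.00535.

[5] S. Dorogovtsev, J. Mendes, A. Samukhin, "Size-dependent degree distribution of a scale-free growing network," *Phys. Rev. E* 63, 2001.

[6] T. Zhou, G. Yan, B.-H. Wang, "Maximal planar networks with large clustering coefficient and power-law degree distribution," *Phys. Rev. E* 71, 2005.

[7] G. Bianconi, C. Rahmede, "Network geometry with flavor: From complexity to quantum geometry," *Phys. Rev. E* 93, 2016.

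[8] D. Mulder, G. Bianconi, "Network geometry and complexity," arXiv:1711.06290.

[9] G. Bianconi, S. Dorogovtsev, "The spectral dimension of simplicial complexes: A renormalization group theory," arXiv:1910.12566.

[10] B. Hambly, "On the asymptotics of the eigenvalue counting function for random recursive Sierpinski gaskets," *Probab. Theory Related Fields* 117, 2000.

[11] Z. Neroli, "Iterated graph systems" (I) and (III), arXiv:2603.13798 and arXiv:2610.16875.

[12] "Effective resistance in random hierarchical networks," arXiv:2612.15319.

[13] S. Armstrong, C. Smart, "Quantitative stochastic homogenization of convex integral functionals," *Ann. Sci. Éc. Norm. Supér.* 49, 2016.

[14] P. Fife, J. McLeod, "The approach of solutions of nonlinear diffusion equations to travelling front solutions," *Arch. Ration. Mech. Anal.* 65, 1977.

[15] F. Dekking, B. Host, "Limit distributions for minimal displacement of branching random walks," *Probab. Theory Related Fields* 90, 1991.

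[16] K. Athreya, P. Ney, *Branching Processes*, Springer, 1972.

[17] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge Univ. Press, 2017.

[18] R. Arratia, A. Barbour, S. Tavaré, *Logarithmic Combinatorial Structures*, EMS, 2003.
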